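# RIGIDITY OF DIFFERENTIABLE POLYHEDRAL MAPS AND THE COST OF DIFFERENTIABILITY IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa's optimality conditions for set optimization use a directional derivative in a normed space of pairs of convex sets. We show that his standing hypothesis forces a polyhedral ordering cone in a finite dimensional space. If a continuous map with polyhedral values has this derivative everywhere, its normal fan is locally constant on a dense open set. We then find the cost of making a map differentiable by a small uniform perturbation. Consider $m$ variables, $n$ objectives, and $N$ continuously varying inequalities with strictly positive normals, besides those parallel to the facets of the cone. Then $N+\min\{m,(n-1)N\}$ inequalities at each point suffice. This is optimal for continuous approximations with convergent difference quotients. For the convex hull of $N$ continuously moving points, $2^mN$ vertices suffice. This is optimal for continuous semialgebraic approximations without dominated points, provided $N\ge2$ and $n\ge N+m2^mN$.

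*2020 Mathematics Subject Classification.* 49J53, 90C29, 52B11.

*Key words and phrases.* Set optimization, directional derivative, normal fan, polyhedral map, lower bound.

## 1. Introduction

Let $E$ be a real locally convex space, ordered by a closed convex cone $K$ that is solid and pointed. For subsets of $E$, write $A\le_K^l B$ when $\mathrm{cl}(A+K)\supset B$. We are concerned with the problem

$$\text{(SP)}\qquad\text{minimize } F(x)\text{ with respect to }\le_K^l\text{ over }x\in X.$$

Kuroiwa [9] obtained necessary and sufficient optimality conditions for (SP) by differentiating $F$ in a normed space $\mathcal V$. The space comes from [10] and extends the embedding of Rådström [12]. His general example of a differentiable map [9, Example 3.3] is

$$F(x)=g(x)+\sum_{i\in I}r_i(x)A_i,\tag{1.1}$$

with finitely many fixed sets $A_i$ and positive coefficients $r_i$.

We ask how far these conditions reach among maps with polyhedral values. Such maps arise from parametric linear systems and from problems with finitely many scenarios. Our first answer is a converse to (1.1). Suppose that $F$ is continuous and that its difference quotients have a cluster point in $\mathcal V$ at each point and in each direction. Then, up to addition of $K$, the map has the form (1.1) locally on a dense open set. This applies in particular to continuous polyhedral maps that are pseudoconvex in the sense of [9].

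One can still try to apply the theory after a small uniform perturbation of $F$. We determine how much more complicated the values must then become. Let $X=[0,1]^m$ and $E=\mathbb R^n$ with $n\ge2$.

1. Suppose that $F$ is given by $N$ continuously varying inequalities with strictly positive normals, besides those parallel to the facets of $K$. Then $N+\min\{m,(n-1)N\}$ inequalities at each point suffice. In general no smaller number suffices for continuous approximations whose difference quotients converge.
2. Suppose that $F(x)$ is the convex hull of $N$ continuously moving points. Then $2^mN$ vertices suffice. For $N\ge2$ and $n\ge N+m2^mN$, this is optimal among continuous semialgebraic approximations whose values contain no dominated points.

Neither number depends on the accuracy of the approximation.

Later work has introduced other derivatives for set optimization, see [1, 5, 7]. We know of no earlier converse to (1.1) and no earlier bounds of the above kind. The failure of differentiability for a turning segment, in the sense of Banks and Jacobs [2], is elementary, and we claim no novelty for it. The description of polyhedra with a given normal fan is classical [11]. Our constructions use cellular approximation and sums of nested polytopes, as in the polytope of Stanley and Pitman [14]. The lower bounds are relatives of Lebesgue's covering theorem.

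In Section 2 we show that the hypotheses of [9] force a polyhedral cone in $\mathbb R^n$. Section 3 proves the converse to (1.1). Inequalities are counted in Section 4 and vertices in Section 5.

## 2. Preliminaries: the embedding space and polyhedral sets

Let $K^+$ be the positive polar cone of $K$, and put $\sigma_A(y)=\inf\langle y,A\rangle$. Let $\mathcal G$ consist of the nonempty sets $A$ for which $A+K$ is convex and $\sigma_A$ is finite on $K^+$. By [9, Lemma 2.1], $\sigma_A$ determines $\mathrm{cl}(A+K)$, and the element $[A,B]$ of $\mathcal V$ can be identified with the function $\sigma_A-\sigma_B$ on $K^+$.

Let $W$ be a weak\* closed convex set with $0\notin W$ and $\mathbb R_+W=K^+$, and put

$$|[A,B]|=\sup_{y\in W}|\sigma_A(y)-\sigma_B(y)|.$$

Sections 3–5 of [9] assume that this quantity is always finite.

**Proposition 2.1.** *If $|[A,B]|<\infty$ for all $A,B\in\mathcal G$, then $E$ is finite dimensional and $K$ is polyhedral.*

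*Proof.* Fix $p\in\mathrm{int}K$. By Alaoglu's theorem, $W_0=\{y\in K^+\mid\langle y,p\rangle=1\}$ is weak\* compact. Since $|[\{p\},\{0\}]|<\infty$, the positive function $\langle\cdot,p\rangle$ is bounded on $W$. Hence $W$ is compact, and this function is also bounded away from zero on $W$. We may therefore assume $W=W_0$.

Suppose that $W$ has infinitely many extreme points. Choose a sequence $y_k$ of them with pairwise disjoint neighborhoods. By Choquet's lemma [3], the open slices containing an extreme point of a compact convex set form a neighborhood base at that point. Since $\langle\cdot,p\rangle=1$ on $W$, we can find $z_k\in E$ such that $\langle y_k,z_k\rangle=-k$ and the slices $\{y\in W\mid\langle y,z_k\rangle<0\}$ are pairwise disjoint.

Each $y\in W$ is negative on at most one $z_k$. Thus $A=\mathrm{co}\{z_k\mid k\ge1\}$ belongs to $\mathcal G$, whereas $|[A,\{0\}]|=\infty$. This contradiction shows that $\mathrm{ext}\,W$ is finite. By the Krein–Milman and bipolar theorems, $K$ is defined by finitely many linear inequalities. The corresponding functionals separate the points of $E$ because $K$ is pointed. $\square$

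From now on, $E=\mathbb R^n$ with $n\ge2$, the cone $K$ is polyhedral, and $W=\{y\in K^+\mid\langle y,p\rangle=1\}$. Every $\sigma_A$ is finite, concave and upper semicontinuous on the polytope $W$, so it is continuous [13, Theorem 10.2]. Thus $\mathcal V$ is a subspace of $C(W)$ with the supremum norm.

Let $X=[0,1]^m$ with $m\ge1$, and let $F:X\to\mathcal G$. Following [9], $CF(x,d)$ is the set of limits in $\mathcal V$ of the quotients

$$\lambda^{-1}[F(x+\lambda d),F(x)]\tag{2.1}$$

along sequences $\lambda\downarrow0$. The map is *$\mathcal V$-directionally differentiable* at $x$ in the direction $d$ if this set is a singleton. Continuity refers to the norm $|\cdot|$, and

$$\mathrm{dist}(F,G)=\sup_{x\in X}|[F(x),G(x)]|.$$

**Definition 2.2.** A map $F$ is *admissible* if it is continuous and $CF(x,d)\ne\emptyset$ for all $x\in\mathrm{int}X$ and $d\in\mathbb R^m$. It is *ray-bounded* if, for each such $x$ and $d$, the quotients (2.1) remain bounded as $\lambda\downarrow0$. It is *piecewise affine* if $x\mapsto\sigma_{F(x)}$ is affine on each simplex of a finite triangulation of $X$.

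A continuous map is admissible if it is $\mathcal V$-directionally differentiable, or $\mathcal V$-pseudoconvex in the sense of [9, Definition 5.5]. It is admissible and ray-bounded if the quotients (2.1) converge. For a piecewise affine map and an interior point $x$, the quotients are independent of $\lambda$ for small $\lambda$, uniformly in $\|d\|\le1$. Such maps satisfy even the differentiability assumptions of [9, Theorem 4.5].

We call $A\in\mathcal G$ *polyhedral* if $A+K=P+K$ for some polytope $P$. A map is polyhedral if its values are, and *semialgebraic* if the graph of $x\mapsto F(x)+K$ is.

For polyhedral $A$, each vertex $a$ of $A+K$ has a *cell* $\{y\in W\mid\sigma_A(y)=\langle y,a\rangle\}$. The cells form a subdivision $\Sigma(A)$ of $W$, which is a section of the normal fan. Its vertex set $Y(A)$ consists of the normals of the facets of $A+K$ and always contains $\mathrm{ext}\,W$. Put

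$$v(A)=\text{the number of vertices of }A+K,\qquad f(A)=\#\big(Y(A)\setminus\mathrm{ext}\,W\big).$$

We need two standard facts. For the first, compare [15].

**Lemma 2.3.** *Let $y_1,\dots,y_s$ span $\mathbb R^l$, and let $Q(\beta)=\{z\mid\langle y_i,z\rangle\ge\beta_i,\ i\le s\}$. For $Q(\beta)\neq\emptyset$, the functions $\inf\langle\cdot,Q(\beta)\rangle$ on the cone generated by the $y_i$ lie in one finite dimensional space. They depend continuously and piecewise linearly on $\beta$.*

*Proof.* Cut the cone by all hyperplanes spanned by subsets of the $y_i$. Each function is linear on every piece, so it is determined linearly by its values at finitely many fixed vectors. By linear programming duality, each of these values is the maximum of finitely many linear forms in $\beta$. $\square$

**Lemma 2.4.** *Let a polytope be subdivided into polytopes of diameter at most $\delta$. Every continuous map from $X$ into it is within $3\delta$ of a piecewise affine map into the $m$-skeleton of the subdivision.*

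*Proof.* First approximate within $\delta$ by a Lipschitz map. Its image misses a relative interior point of each face of dimension greater than $m$. Project radially from such points, in order of decreasing dimension. The map remains Lipschitz at each step, and each image point stays in its original closed face. Finally, triangulate the skeleton and apply the simplicial approximation theorem. $\square$

We also use the Poincaré–Miranda theorem [8]: continuous functions $g_1,\dots,g_k$ on $[0,1]^k$ have a common zero if $g_j\le0$ on $\{x_j=0\}$ and $g_j\ge0$ on $\{x_j=1\}$ for every $j$.

## 3. Rigidity of polyhedral maps

**Lemma 3.1.** *Let $A_k$ and $A$ be polyhedral, with $|[A_k,A]|\to0$. Every vertex of $A+K$ is a limit of vertices of $A_k+K$. In particular, $v$ is lower semicontinuous.*

*Proof.* Choose $y$ in the relative interior of the cell of a vertex $a$. Then $a$ is the only supergradient of $\sigma_A$ at $y$. A vertex of $A_k+K$ minimizing $y$ is a supergradient of $\sigma_{A_k}$ at $y$. These vertices converge to $a$ by [13, Theorem 24.5]. $\square$

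Call two vertices *adjacent* if they are the only minimizing vertices for some $y\in\mathrm{ri}\,W$.

**Lemma 3.2.** *Suppose that near $x$ the distinct vertices of $F(\cdot)+K$ are continuous functions $a_1,\dots,a_N$, and that $a_i(x)$ and $a_j(x)$ are adjacent. Put $e=(a_i-a_j)/\|a_i-a_j\|$. If (2.1) converges in $\mathcal V$ along $\lambda_k\downarrow0$, then*

$$\lambda_k^{-1}\big(e(x+\lambda_kd)-e(x)\big)\to0.$$

*Proof.* Let $\psi\in C(W)$ be the limit. For $y$ in the relative interior of the cell of $a_i(x)$ and large $k$, we have $\sigma_{F(x+\lambda_kd)}(y)=\langle y,a_i(x+\lambda_kd)\rangle$. Such vectors $y$ span $\mathbb R^n$. Hence the difference quotients of $a_i$ along $\lambda_k$ converge to a vector $a_i'$.

By continuity, $\psi=\langle\cdot,a_i'\rangle$ on the whole cell. The same holds for $j$. Thus $a_i'-a_j'$ vanishes on the common wall of the two cells, which spans $(a_i(x)-a_j(x))^\perp$. It follows that $a_i'-a_j'$ is parallel to $a_i(x)-a_j(x)$, and this gives the assertion. $\square$

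**Theorem 3.3.** *Let $F$ be admissible and polyhedral. Let $X_0$ be the set of interior points near which $v(F(\cdot))$ is constant. Then $X_0$ is open and dense in $X$, and $\Sigma(F(\cdot))$ is constant on each component of $X_0$. Near each point of $X_0$,*

$$F(x)+K=\sum_{i\in I}r_i(x)A_i+K,$$

*where $I$ is finite, the $A_i$ are polytopes, and the $r_i$ are positive and continuous. The $r_i$ are directionally differentiable wherever (2.1) converges.*

*Proof.* The sets $\{x\mid v(F(x))\le k\}$ are closed by Lemma 3.1. By Baire's theorem, every open ball in $X$ contains a smaller one on which $v(F(\cdot))$ is bounded. A point of the smaller ball where its maximum is attained belongs to $X_0$. So the open set $X_0$ is dense.

Fix $x_0\in X_0$. By Lemma 3.1, the vertices are continuous functions $a_1,\dots,a_N$ on a ball $U$ about $x_0$. Shrink $U$ so that pairs adjacent at $x_0$ remain adjacent throughout $U$.

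Consider the unit vector $e$ of such a pair along a segment in $U$. By Lemma 3.2, at every point each coordinate of $e$ has nonnegative upper right Dini derivative and nonpositive lower right Dini derivative. A continuous function with these properties is both nondecreasing and nonincreasing. Hence $e$ is constant on $U$.

The cell of $a_i(x_0)$ is cut out of $W$ by the inequalities $\langle y,a_i(x_0)-a_j(x_0)\rangle\le0$ for adjacent $j$. We have just shown that these inequalities do not change on $U$. So the cell of $a_i(x)$ lies in the cell of $a_i(x_0)$. Both families subdivide $W$, and therefore they coincide.

Let $L$ be the finite dimensional space of continuous functions on $W$ that are affine on these cells. The function $\sigma_{F(x_0)}$ bends strictly across every wall, so all nearby members of $L$ are concave. Each of them is $\sigma_A$ for a polytope $A$. Choose among them a basis $(\sigma_{A_i})$ of $L$ whose average is $\sigma_{F(x_0)}$. The coordinates $r_i(x)$ of $\sigma_{F(x)}$ in this basis have the required properties near $x_0$. $\square$

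For semialgebraic maps the conclusion is global.

**Corollary 3.4.** *If $F$ is admissible, polyhedral and semialgebraic, then only finitely many subdivisions $\Sigma(F(x))$ occur. Consequently there is a finite set $Y\subset W$ such that*

$$F(x)+K=\{z\mid\langle y,z\rangle\ge\sigma_{F(x)}(y)\ \text{ for all }y\in Y\},\qquad x\in X.\tag{3.1}$$

*Conversely, a Lipschitz semialgebraic polyhedral map of the form (3.1) is $\mathcal V$-directionally differentiable on $\mathrm{int}X$.*

*Proof.* The set $X_0$ is semialgebraic, so it has finitely many components. Their closures cover $X$. On each closure, $\sigma_{F(x)}$ is affine on the cells of a fixed subdivision, which has only finitely many coarsenings. This proves the first assertion, and we take $Y=\bigcup_xY(F(x))$.

For the converse, the right-hand sides in (3.1) are Lipschitz and semialgebraic, so they have one-sided directional derivatives. By Lemma 2.3, the quotients (2.1) converge in a finite dimensional subspace of $\mathcal V$. $\square$

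**Example 3.5.** Let $K=\mathbb R^2_+$ and

$$F(x)=\mathrm{co}\{(3x,3x),\,(3x+1,2x-1)\},\qquad x\in[0,1].$$

The edge has direction $(1,-1-x)$. By Lemma 3.2, $CF(x,d)=\emptyset$ for $0<x<1$ and $d\ne0$. Every interior point therefore satisfies the necessary condition of [9, Theorem 4.4]. None is a local weak minimal solution, because all coordinates of both vertices increase strictly with $x$.

## 4. The number of inequalities

Consider the maps

$$F(x)=\big\{z\mid\langle y_i(x),z\rangle\ge b_i(x)\ \ (1\le i\le N),\quad\langle w,z\rangle\ge b_w(x)\ \ (w\in\mathrm{ext}\,W)\big\},\tag{4.1}$$

where $N\ge1$ and the functions $y_i:X\to\mathrm{ri}\,W$ and $b_i,b_w:X\to\mathbb R$ are continuous. The inequalities indexed by $w$ make $K$ the recession cone. Thus $F$ is polyhedral and $f(F(x))\le N$. The next lemma shows in particular that $F$ is continuous.

**Lemma 4.1.** *Let $W'\subset\mathrm{ri}\,W$ be a polytope and let $R>0$. Consider two finite systems of inequalities $\langle y,z\rangle\ge b$, with $y\in W'\cup\mathrm{ext}\,W$ and $b\le R$. Assume that each system contains, for every $w\in\mathrm{ext}\,W$, an inequality $(w,b)$ with $b\ge-R$.*

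*Suppose that each inequality $(y,b)$ of the first system has a partner $(y',b')$ in the second such that $b'\ge b-\delta$ and either $y'=y$, or $y,y'\in W'$ and $\|y-y'\|\le\delta$. Then the solution sets satisfy $\sigma_{A_1}\le\sigma_{A_2}+\Lambda\delta$ on $W$, where $\Lambda$ depends only on $W$, $W'$ and $R$.*

*Proof.* The concave function $\sigma_{A_2}$ lies between $-R$ and $R$ on $W$. It is therefore Lipschitz on $W'$, with a constant depending only on $W$, $W'$ and $R$. Hence $\sigma_{A_2}(y)\ge b-\Lambda\delta$ for every inequality $(y,b)$ of the first system. This means that $A_2+\Lambda\delta p\subset A_1$. $\square$

An approximation may split a facet into several facets, which appear and disappear as $x$ varies. We follow them through their average normal. For polyhedral $A$ and $q\in\mathbb R^n$, put

$$u_A(q)=\max_{y\in W}\big(\sigma_A(y)-\langle y,q\rangle\big).\tag{4.2}$$

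The maximizers form a face of $\Sigma(A)$. For almost every $q$ the maximizer is a single point $y_A(q)\in Y(A)$, and $y_A(q)=-\nabla u_A(q)$. Given a closed ball $B\subset\mathbb R^n$, fix a smooth probability density $\chi$ supported in $B$, and put

$$\Theta_B(A)=\int\chi(q)\,y_A(q)\,dq=\int u_A(q)\nabla\chi(q)\,dq.$$

Since $|u_A-u_{A'}|\le|[A,A']|$, the map $\Theta_B$ is Lipschitz. Let $Y_B(A)$ be the set of points of $Y(A)$ that are maximizers in (4.2) for some $q\in B$.

**Lemma 4.2.** *Let $G$ be polyhedral, and suppose that $\lambda_k^{-1}[G(x+\lambda_kd),G(x)]$ converges in $\mathcal V$, where $\lambda_k\downarrow0$. Then the corresponding difference quotients of $\Theta_B\circ G$ converge to a vector in the linear span of $Y_B(G(x))-Y_B(G(x))$.*

*Proof.* Write $A=G(x)$, $A_k=G(x+\lambda_kd)$ and $\sigma_{A_k}=\sigma_A+\lambda_k\psi_k$. Then $\psi_k$ converges uniformly to a continuous function $\psi$.

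Fix $q$ for which the maximizer $y_A(q)$ is unique, and let $y_k$ be a maximizer for $A_k$. Then $y_k\to y_A(q)$, and

$$\psi_k(y_A(q))\le\frac{u_{A_k}(q)-u_A(q)}{\lambda_k}\le\psi_k(y_k).$$

By dominated convergence, the quotients of $\Theta_B\circ G$ tend to $\int\psi(y_A(q))\nabla\chi(q)\,dq$.

For almost every $q\in B$, the point $y_A(q)$ is obtained by maximizing over $Y_B(A)$ alone. Let $e$ be orthogonal to $Y_B(A)-Y_B(A)$. The restricted maximizer does not change when $q$ is translated along $e$. Integration along lines parallel to $e$ therefore gives $\int\psi(y_A(q))\,\partial_e\chi(q)\,dq=0$. $\square$

The following cone argument is standard, compare [16]. It lets us avoid a Lipschitz assumption on the approximation.

**Lemma 4.3.** *Let $\Theta$ be a continuous map from $U=(0,1)^k$ to a Euclidean space. Suppose that at each point and in each direction its difference quotients remain bounded as $\lambda\downarrow0$. Then $\Theta$ is differentiable almost everywhere, and $U$ is a countable union of closed sets on which $\Theta$ is Lipschitz.*

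*Proof.* Let $l$ be a positive integer. Let $D$ be a closed ball inside the unit ball, with rational center $d_0$ and rational radius $r>0$. Define $S$ to be the closed set of points $x\in U$ at distance at least $2/l$ from $\partial U$ such that

$$\|\Theta(x+\lambda d)-\Theta(x)\|\le l\lambda\qquad(d\in D,\ 0<\lambda\le1/l).$$

Baire's theorem, applied to the directions at a given point, shows that these countably many sets cover $U$.

For distinct nearby $x,x'\in S$, put $\lambda=\|x-x'\|/r$. Then $x+\lambda d_0\in x'+\lambda D$, so

$$\|\Theta(x)-\Theta(x')\|\le 2l\|x-x'\|/r.$$

Cutting $S$ into small closed pieces proves the second assertion.

Let $x\in S$ be a density point of $S$, let $z\ne x$ be close to $x$, and put $\lambda=\|z-x\|$. The ball $z-\lambda D$ contains a point $x'\in S$. Comparing both $\Theta(z)$ and $\Theta(x)$ with $\Theta(x')$ gives $\|\Theta(z)-\Theta(x)\|=O(\lambda)$. By Stepanov's theorem [4, 3.1.9], a map is differentiable at almost every point where such an estimate holds. $\square$

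**Theorem 4.4.** *Put $k=\min\{m,(n-1)N\}$.*

(i) *For every $F$ of the form (4.1) and every $\varepsilon>0$, there is a piecewise affine polyhedral map $G$ with $\mathrm{dist}(F,G)<\varepsilon$ and $f(G(x))\le N+k$ for all $x\in X$.*

(ii) *There are a map $F$ of the form (4.1), with polynomial data, and a number $\varepsilon>0$ with the following property. Every admissible ray-bounded polyhedral map $G$ with $\mathrm{dist}(F,G)<\varepsilon$ has $f(G(x))\ge N+k$ at some point.*

*Proof.* (i) Choose a polytope $W'\subset\mathrm{ri}\,W$ containing every $y_i(X)$, and triangulate it finely. The products of simplices subdivide $(W')^N$. By Lemma 2.4, $(y_1,\dots,y_N)$ is close to a piecewise affine map $(\eta_1,\dots,\eta_N)$ into the $m$-skeleton of this product subdivision.

For each vertex $c$ of the triangulation, let $t_{i,c}(x)$ be the barycentric coordinate of $\eta_i(x)$ at $c$. The number of pairs $(i,c)$ with $t_{i,c}(x)>0$ is $N$ plus the dimension of the smallest product face containing $(\eta_i(x))_i$. It is therefore at most $N+k$.

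Approximate $b_i,b_w$ by piecewise affine functions $\tilde b_i,\tilde b_w$. Let $R$ be a fixed bound for the absolute values of all these functions. Define $G(x)$ by the inequalities $\langle w,z\rangle\ge\tilde b_w(x)$ for $w\in\mathrm{ext}\,W$, together with

$$\langle c,z\rangle\ge\tilde b_i(x)-2R\max\{0,\,1-nt_{i,c}(x)\}\qquad\text{for all }(i,c).$$

The normals are fixed, so $G$ is piecewise affine by Lemma 2.3. If $t_{i,c}(x)=0$, the right-hand side is at most $-R$, and the inequality follows from those indexed by $w$. Thus $f(G(x))\le N+k$.

Each remaining inequality $(i,c)$ has normal close to $y_i(x)$ and right-hand side at most $\tilde b_i(x)$. For each $i$, some $c$ has $t_{i,c}(x)\ge1/n$, and its right-hand side equals $\tilde b_i(x)$. Lemma 4.1, applied in both directions, shows that $\mathrm{dist}(F,G)$ can be made arbitrarily small.

(ii) Partition $\{1,\dots,k\}$ into sets $J_1,\dots,J_N$, possibly empty, of size at most $n-1$. For each $i$, choose orthonormal vectors $e_j$, $j\in J_i$, parallel to $W$. Take distinct points $c_1,\dots,c_N\in\mathrm{ri}\,W$ and a small $\rho>0$, and put

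$$y_i(x)=c_i+\rho\sum_{j\in J_i}x_je_j,\qquad b_i(x)=-\|y_i(x)\|^2,\qquad b_w=-\|w\|^2.$$

By linear programming duality, $\sigma_{F(x)}$ is the concave envelope of the values $-\|y\|^2$ at the listed normals $y$. At $q=-2c_i$, a listed normal contributes

$$-\|y\|^2-\langle y,q\rangle=\|c_i\|^2-\|y-c_i\|^2$$

to (4.2). Hence, for small $\rho$, there is a closed ball $B_i$ about $-2c_i$ such that $y_i(x)$ is the unique maximizer for all $x\in X$ and $q\in B_i$. We also take $\rho$ so small that the compact sets $y_i(X)$ are disjoint and lie in $\mathrm{ri}\,W$.

By compactness, if $\varepsilon$ is small and $\mathrm{dist}(F,G)<\varepsilon$, all maximizers for $G(x)$ with $q\in B_i$ are uniformly close to $y_i(x)$. Fix $\varepsilon$ so small that the following two statements hold for every such $G$ and every $x$.

- The nonempty sets $Y_{B_i}(G(x))$ are pairwise disjoint and avoid $\mathrm{ext}\,W$.
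- With $\Theta_i=\Theta_{B_i}\circ G$, the functions $H_j(x)=\rho^{-1}\langle\Theta_i(x)-c_i,e_j\rangle$, $j\in J_i$, satisfy $|H_j(x)-x_j|<1/4$.

Set $x_{k+1}=\dots=x_m=1/2$, and regard $\Theta=(\Theta_i)_i$ and $H=(H_j)_j$ as maps on $[0,1]^k$. By the Poincaré–Miranda theorem,

$$H\big((0,1)^k\big)\supset[1/4,3/4]^k.\tag{4.3}$$

Suppose that $G$ is admissible and ray-bounded, and that $f(G(x))<N+k$ everywhere. Lemma 4.3 applies to $\Theta$. At a point of differentiability, each directional derivative of $\Theta$ can be computed along a sequence for which the quotients of $G$ converge. Lemma 4.2 then gives

$$\mathrm{rank}\,D\Theta(x)\le\sum_{i=1}^N\big(\#Y_{B_i}(G(x))-1\big)\le f(G(x))-N<k.$$

Thus $\det DH=0$ almost everywhere. Apply the area formula on each of the countably many sets on which $H$ is Lipschitz. It shows that $H((0,1)^k)$ has measure zero, contrary to (4.3). $\square$

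## 5. The number of vertices

We now count the points that generate a value.

**Definition 5.1.** For polyhedral $A$, let $P(A)$ be the convex hull of the vertices of $A+K$, and let $L(A)$ be the linear span of $P(A)-P(A)$. We call $A$ *flat* if some $y_0\in\mathrm{ri}\,W$ is constant on $P(A)$.

Every polytope contained in a hyperplane with normal in $\mathrm{ri}\,W$ is flat, and none of its points dominates another. The values in [9, Example 3.2] are of this kind. More generally, every polytope without dominated points is flat. Indeed, by Isermann's theorem [6], an efficient point of a polytope minimizes some $y_0\in\mathrm{ri}\,W$. Applied to a relative interior point, this gives a functional that is constant on the polytope.

**Lemma 5.2.** *Let $A$ and $A'$ be polyhedral. Suppose that $A'$ is flat and that $\Sigma(A')$ refines $\Sigma(A)$. Then $L(A')=L(A)$ or $v(A')\ge2v(A)$.*

*Proof.* Put $P=P(A)$ and $P'=P(A')$, and let $y_0\in\mathrm{ri}\,W$ be constant on $P'$. The point $y_0$ lies in every cell of $\Sigma(A')$, hence in every cell of $\Sigma(A)$. So it is constant on $P$ as well.

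Adding a large multiple of $y_0$ moves any functional into $\mathrm{int}K^+$ without changing its minimizers on $P$ or $P'$. Therefore the open normal cone of each vertex of $P'$ is contained in the open normal cone of a vertex of $P$. Comparing the lines contained in these cones gives $L(A)\subset L(A')$.

Suppose that the inclusion is strict. Choose $e$ orthogonal to $L(A)$ but not to $L(A')$. The faces of $P'$ minimizing $e$ and $-e$ are disjoint.

Let $C$ be the open normal cone of a vertex of $P$. Choose $y\in C$ with a unique minimizer on each of these two faces. For large $t$, the functionals $y+te$ and $y-te$ expose two distinct vertices of $P'$, and both functionals belong to $C$. Thus each of the $v(A)$ disjoint cones $C$ contains the open normal cones of at least two vertices of $P'$. $\square$

**Theorem 5.3.** *Consider maps $F(x)=\mathrm{co}\{a_1(x),\dots,a_N(x)\}$ with continuous $a_i:X\to\mathbb R^n$.*

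(i) *Every such $F$ is a uniform limit of piecewise affine maps whose values are polytopes with at most $2^mN$ vertices. These values can be taken in any affine subspace containing all the sets $F(x)$.*

(ii) *Let $N\ge2$, $n\ge N+m2^mN$ and $y_0\in\mathrm{ri}\,W$. There are polynomial maps $a_i:X\to y_0^\perp$ and a number $\varepsilon>0$ with the following property. Every admissible semialgebraic polyhedral map $G$ with flat values and $\mathrm{dist}(F,G)<\varepsilon$ has $v(G(x))\ge2^mN$ at some point.*

For the map in (ii), the approximations in (i) can be taken in $y_0^\perp$. They are then admissible, semialgebraic and flat, so the bound is exact.

*Proof.* (i) In the given subspace, finely triangulate a polytope containing every $a_i(X)$. By Lemma 2.4, $(a_1,\dots,a_N)$ is close to a piecewise affine map $\eta$ into the $m$-skeleton of the product subdivision. For a face $C=\tau_1\times\dots\times\tau_N$ of this skeleton, put

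$$A_C=\mathrm{co}(\tau_1\cup\dots\cup\tau_N).$$

In the barycentric subdivision of the skeleton, let $r_C(x)$ be the coordinate of $\eta(x)$ at the vertex corresponding to $C$. Define

$$G(x)=\sum_Cr_C(x)A_C.$$

This map is piecewise affine. The coefficients sum to one, and $A_C$ is close to $F(x)$ whenever $r_C(x)>0$. Hence $G$ is close to $F$ and takes its values in the given subspace.

The faces with $r_C(x)>0$ belong to a chain $C_0\subset\dots\subset C_s$ with $\dim C_j=j$ and $s\le m$. The polytope $A_{C_0}$ has at most $N$ vertices. Each $A_{C_j}$ with $j\ge1$ is the convex hull of $A_{C_{j-1}}$ and one more point. A generic functional selects one vertex of $A_{C_0}$, and at each later step it selects either the previous vertex or the new point. So $G(x)$ has at most $2^sN$ vertices.

(ii) Put $M=2^mN$. Identify a subspace of $y_0^\perp$ isometrically with $\mathbb R^{N-2}\times\mathbb R^{mM}$. In the second factor, let

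$$\gamma(x)=(x_j^{\,s})_{1\le j\le m,\ 0\le s<M}.$$

Let $F(x)$ be the simplex whose $N$ vertices are $0$, the unit vectors of the first factor, and $\gamma(x)$.

Fix a set $T\subset(0,1)$ of $M$ numbers. The vectors $(1,t,\dots,t^{M-1})$, $t\in T$, are linearly independent. Hence there is $\delta>0$ such that no proper subspace of $\mathbb R^M$ is within $\delta$ of all of them. Project onto the $j$th block of coordinates. It follows that, for each subspace $L\subset\mathbb R^n$ with $\dim L<M$ and each $j$, we can choose $t_j(L)\in T$ such that

$$\mathrm{dist}(\gamma(x),L)\le\delta\quad\Longrightarrow\quad x_j\ne t_j(L).\tag{5.1}$$

By Lemma 3.1 and compactness of $X$, there is $\varepsilon>0$ such that every polyhedral $G$ with $\mathrm{dist}(F,G)<\varepsilon$ satisfies

$$v(G(x))\ge N,\qquad\mathrm{dist}\big(\gamma(x),L(G(x))\big)\le\delta\qquad(x\in X).\tag{5.2}$$

Let $G$ be as in (ii), and suppose that $v(G(x))<M$ everywhere. Then $\dim L(G(x))<M$, and the $m$ sets

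$$X_j=\{x\in X\mid2^{j-1}N\le v(G(x))<2^jN\},\qquad1\le j\le m,$$

cover $X$.

We claim that $L(G(\cdot))$ is locally constant on each $X_j$ in the relative topology. By Corollary 3.4, only finitely many subdivisions occur for $G$. For each of them, the set of points $x$ at which $\sigma_{G(x)}$ is affine on all its cells is closed. Consequently $\Sigma(G(x'))$ refines $\Sigma(G(x))$ for all $x'$ sufficiently close to a given $x$. If both points lie in $X_j$, then $v(G(x'))<2v(G(x))$. Lemma 5.2 proves the claim.

By (5.1) and (5.2), $X_j$ is thus the disjoint union of the relatively open sets

$$X_j^-=\{x\in X_j\mid x_j<t_j(L(G(x)))\},\qquad X_j^+=\{x\in X_j\mid x_j>t_j(L(G(x)))\}.$$

Let $Z_j^0$ and $Z_j^1$ be the faces $\{x_j=0\}$ and $\{x_j=1\}$ of $X$, and define

$$g_j(x)=\mathrm{dist}(x,X_j^-\cup Z_j^0)-\mathrm{dist}(x,X_j^+\cup Z_j^1).$$

This function is continuous, nonpositive on $Z_j^0$ and nonnegative on $Z_j^1$. It is strictly negative on $X_j^-$ and strictly positive on $X_j^+$. The Poincaré–Miranda theorem gives a common zero of $g_1,\dots,g_m$. This point lies in no $X_j$, a contradiction. $\square$

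For $N=2$, the next result shows that flatness cannot be omitted from Theorem 5.3(ii), and that the number of objectives there must be exponential in $m$.

**Proposition 5.4.** *Let $F(x)=\mathrm{co}\{a_1(x),a_2(x)\}$ with continuous $a_1,a_2$.*

(i) *$F$ is a uniform limit of piecewise affine polyhedral maps $G$ with $v(G(x))\le m+2$.*

(ii) *If the values of $F$ lie in a hyperplane, then $F$ is a uniform limit of piecewise affine maps whose values are polytopes in that hyperplane with at most $(m+1)(n-1)+2$ vertices.*

*Proof.* Put $h=a_2-a_1$, and fix a small $\delta>0$.

(i) Take the barycentric subdivision of a fine triangulation of $X$. Its vertices $\xi$ have colors $c(\xi)\in\{0,\dots,m\}$ that are distinct within each simplex. Let $r_\xi$ be the barycentric coordinate functions, and put

$$h_\xi=h(\xi)+c(\xi)\delta p,\qquad G(x)=\sum_\xi r_\xi(x)\big(a_1(\xi)+\mathrm{co}\{0,h_\xi\}\big).$$

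If the triangulation is fine enough, then $\mathrm{dist}(F,G)=O(\delta)$. Moreover, within each simplex, $\langle y,h_\xi\rangle$ increases strictly with the color for every $y\in W$. The colors for which it is negative form an initial segment of $\{0,\dots,m\}$. Hence $\sigma_{G(x)}$ has at most $m+2$ linear pieces.

(ii) Use affine coordinates in which the hyperplane is $\{z\in\mathbb R^n\mid\sum_iz_i=0\}$. Apply Lemma 2.4 to a cubical grid in the first $n-1$ coordinates. After a small perturbation, we may assume that $a_1$ and $h$ are piecewise affine and that at most $m+1$ coordinates of $h(x)$ lie outside $\delta\mathbb Z$.

Choose $R\in\delta\mathbb Z$ larger than every $|h_i(x)|$. For $0\le t\le1$, put

$$\beta_i(t)=\min_{\alpha\in\delta\mathbb Z,\ |\alpha|\le R}\big(\alpha t+\max\{0,h_i(x)-\alpha\}\big).$$

Then $th_i(x)\le\beta_i(t)\le th_i(x)+\delta$, with equality on the left at $t=0$ and $t=1$. The function $\beta_i$ has at most one break in $(0,1)$, and none if $h_i(x)\in\delta\mathbb Z$. Let

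$$Q(x)=\Big\{(t,z)\ \Big|\ 0\le t\le1,\ \sum_iz_i=0,\ z_i\le\beta_i(t)\text{ for all }i\Big\}.$$

Let $G(x)$ be the projection of $Q(x)$ to the $z$-space, translated by $a_1(x)$. The polytope $Q(x)$ is defined by inequalities with fixed normals and piecewise affine right-hand sides. So $G$ is piecewise affine by Lemma 2.3. The bounds on $\beta_i$ give $\mathrm{dist}(F,G)=O(\delta)$.

The section of $Q(x)$ at $t$ is a simplex, possibly a single point. Its $j$th vertex is determined by $z_i=\beta_i(t)$ for $i\ne j$. Thus $Q(x)$ is the convex hull of $n$ polygonal paths from $(0,0)$ to $(1,h(x))$. Each of the at most $m+1$ breaks bends at most $n-1$ of these paths. This gives the stated bound. $\square$

We have not determined the optimal number of vertices for general $N$ when flatness is dropped. We also do not know whether semialgebraicity can be omitted from Theorem 5.3(ii). Neither assumption is made in Theorem 4.4.
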